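# The Price of Fair Service in Queueing Systems with Uncertain Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled clients arrive at $J$ servers, each with a geometric number of tasks of mean $N$, and an operator must learn from noisy payoffs where to send the tasks. The algorithm of Hsu, Xu, Lin and Bell protects this learning by serving all waiting clients at comparable rates. We determine what such fairness costs. Consider $J$ unit-rate servers at half load, with $J$ a multiple of 4, and a horizon $T\ge N\ge J$. Suppose that on average at most $b$ clients may wait, where $b/J$ exceeds a universal constant, and that a client's service may deviate from processor sharing by $\theta N$ tasks on average, where $0\le\theta\le1$. We show that the minimax payoff gap per task is, up to universal constants,
$$\sqrt{\frac JN}+\min\left\{\sqrt{\frac Jb},\frac{J}{\theta b}\right\}+\min\left\{\Big(\frac NT\Big)^{1/3},\sqrt{\frac N{\theta T}}\right\}.$$
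The last two terms are unavoidable even when the clients' classes are known. The upper bound comes from a new algorithm. Its guarantee does not depend on the number of classes, and it extends to any system whose total capacity exceeds the load and is at most $N$. For a fixed system of this kind, equal rates force a loss of order $b^{-1/2}$ when the optimal shadow prices form a set of dimension at least two. Otherwise, equal rates are compatible with a backlog term $O(1/b)$.

## 1 Introduction

A service platform can earn more by making clients wait, because waiting lets it reserve each server for the clients who gain most from it. The platform also wants the backlog to be small, and it wants no client to be served much more slowly than the others. When payoffs are unknown, the last goal has a second purpose: a client who is not served produces no feedback.

Hsu, Xu, Lin and Bell [HXLB18, HXLB22] built an algorithm on this observation. It combines optimistic payoff estimates with a logarithmic utility, and it has parameters $V>0$ and $\gamma>1$. The rates it assigns to any two clients differ by a factor of at most $\gamma/(\gamma-1)$. Its backlog is $O(\gamma V)$, and its payoff gap is at most
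$$\beta_1/V+\beta_2\sqrt{\log N/N}+\beta_3N(V+1)/T. \tag{1}$$
Raising $\gamma$ makes service more equal, but the backlog bound grows without limit. We ask whether every policy must pay in this way, and what is possible when rates are exactly equal.

**Prior Work That Leaves Fairness Unpriced:** In [HXLB18] and in the later work [KV21], fairness is a design tool, and its cost is not bounded from below. Known lower bounds concern learning alone [JKK21], or payoff against backlog with no fairness requirement [BG02, QV26]. Section 3 discusses these results.

**Our Contributions:** Let $G$ be the payoff gap per task and $B$ the mean backlog. Let $L$ be the mean of a client's largest deviation from processor sharing, in units of $N$ tasks. Under the assumptions of Section 2, we prove three things.

First, there is a system of $J$ unit-rate servers on which every policy satisfies
$$G\ge c\min\{1,\ \sqrt{J/B},\ J/(LB)\},$$
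even if it is told the class of each client.

Second, a new algorithm matches this bound up to a learning term $27\sqrt{J/N}$ and a transient term. Both terms are optimal in order for unit-rate servers at half load. Compared with (1), the guarantee has no logarithm, has the optimal dependence on $J$, and does not involve the number or the rates of the classes.

Third, we identify the instances on which equal rates force the square-root law. They are exactly those whose optimal shadow prices form a set of dimension at least two.

The lower bound rests on two opposing facts about the difference between two class populations. Keeping this difference small costs payoff, and fair service keeps it small. For the upper bound, we use the value of an auxiliary market as a Lyapunov function. This function allows every client to have her own payoff vector, so failures of optimism can be absorbed into that vector when she arrives.

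Section 2 gives the model and Section 3 the related work. Section 4 states the algorithm and the results, and Section 5 proves them. Three supporting proofs are in the appendix.

## 2 System Model

We use the model of [HXLB18]. The system starts empty. At the start of each slot $t\ge1$, independently of the past, one client arrives with probability $\lambda/N$. She has class $i\in\{1,\dots,I\}$ with probability $\lambda_i/\lambda>0$. Her number of tasks is geometric on $\{1,2,\dots\}$ with mean $N$, and she leaves when all have been served.

Server $j\in\{1,\dots,J\}$ can serve $\mu_j$ tasks per slot, where $\mu_j$ is a positive integer. A class-$i$ task at server $j$ yields an independent Bernoulli payoff with mean $C_{ij}$, seen at the end of the slot. We call $(\lambda_i,\mu_j,C_{ij})$ the *instance*. Write $\boldsymbol\mu=(\mu_j)$ and $\mu=\sum_j\mu_j$. Throughout, we assume
$$\lambda<\mu\le N,\qquad\text{and put}\quad\delta=1-\lambda/\mu .$$

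In each slot, a policy draws a list of at most $\mu_j$ clients for each server $j$, with repetitions allowed. The entries are processed in a fixed order. Each entry serves one task of the named client, unless she has already left. As in the algorithm of [HXLB18], tasks are not queued at the servers, and no policy knows how many tasks a client has left. Hence each served task is its client's last with probability $1/N$, independently of the past. A policy is *blind* if it does not observe classes. Our lower bounds allow the policy to know the instance, $N$ and $T$.

Let $S(t)$ be the set of clients present after the arrival in slot $t$, and let $n(t)=|S(t)|$. Let $\mathcal F_t$ be the history up to that moment, including the classes. Let $p^l_j(t)$ be the expected number of tasks of client $l$ served by server $j$ in slot $t$, given $\mathcal F_t$. Define
$$x_l(t)=\sum_jp_j^l(t),\qquad X(t)=\sum_lx_l(t),\qquad \bar x(t)=X(t)/n(t),$$
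with $\bar x(t)=0$ if $n(t)=0$. The expected payoff in the slot is $R(t)=\sum_{l,j}p^l_j(t)C_{i(l)j}$, where $i(l)$ is the class of $l$.

The benchmark is the linear program
$$R^*=\max\Big\{\sum_{i,j}\lambda_ip_{ij}C_{ij}:\ p\ge0,\ \sum_jp_{ij}=1,\ \sum_i\lambda_ip_{ij}\le\mu_j\Big\}.$$
Put $u(c,q)=\max_j(c_j-q_j)$. By duality, $R^*=\min_{q\ge0}g(q)$, where
$$g(q)=\sum_i\lambda_iu(C_i,q)+\boldsymbol\mu\cdot q .$$
Let $Q^*$ be the set of minimizers, that is, the optimal shadow prices, and let $d=\dim Q^*$.

The *lag* of a client who arrived in slot $t_l$ is $e_l(t)=\sum_{s=t_l}^t(x_l(s)-\bar x(s))$. It compares her service with an equal share, in the spirit of [PG93, RLA04]. For a horizon $T$, our three performance measures are
$$G=\frac1{\lambda T}\sum_{t\le T}\big(R^*-\mathbb ER(t)\big),\qquad B=\frac1T\sum_{t\le T}\mathbb En(t),\qquad L=\frac1{\lambda T}\,\mathbb E\sum_l\max_t|e_l(t)|.$$
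The maximum runs over the slots $t\le T$ in which $l$ is present.

Since $\sum_{t\le T}\mathbb EX(t)\le\lambda T$, every policy has $L\le2$. If all rates in each slot are within a factor $1+\theta$ of each other, then $|x_l-\bar x|\le\theta x_l$, and so $L\le\theta$. The requirement $L\le\theta$ is much weaker than this rate condition, because it charges only accumulated differences and only on average.

## 3 Related Approaches in the Literature and Their Limits

**Learning with Capacity Constraints:** In [HXLB18], the constant $\beta_1$ in (1) grows with $\sum_i1/\lambda_i$, and $\beta_2/\lambda$ is at least of order $J\mu$. Kim and Vojnović [KV21] use known features to share information among clients, but their control term also grows with the number of classes. Johari, Kamble and Kanoria [JKK21] obtain sharp $\log N/N$ regret for a fixed, known, nondegenerate instance. Their model has a continuum of clients, so the population does not fluctuate. The following example shows why fluctuations matter.

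**Example (Equal rates waste capacity):** Take three unit-rate servers and two classes with $\lambda_1=\lambda_2=1$. Class $i$ earns 1 at server $i$ and 0 elsewhere. Here $Q^*=[0,1]^2\times\{0\}$. To lose nothing in a slot, each class must be served at total rate exactly 1. With equal rates per client, this requires equal populations. Heuristically, the populations differ by about $\sqrt B$, so a fraction $1/\sqrt B$ of the payoff is lost. Section 5 proves a bound of this order for every policy with equal rates.

**Payoff against Backlog:** Drift-plus-penalty control gives a gap of order $1/V$ with a backlog of order $V$ [Nee10]. Depending on the geometry of the fluid problem, the optimal backlog for a gap $\varepsilon$ can be of order $1/\varepsilon$, $1/\sqrt\varepsilon$ or $\log(1/\varepsilon)$ [BG02, QV26]. Fairness produces a worse law, $1/\varepsilon^2$.

**Envy against Waste:** The closest results in spirit concern sequential fair division. Sinclair et al. [SJBY21] show that envy and waste are inversely related under a fixed budget, and Onyeze et al. [OSHB25] add replenishment and finite storage. In those models, agents do not wait and nothing is learned about them. In ours, the waiting clients are themselves the buffer, so fairness restricts how the buffer can be used.

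**Borrowed Tools:** Our index is a monotone version of MOSS [AB09], and Theorem 1(b) adapts the argument of [ACBFS02]. Convex duality was used to build Lyapunov functions for proportional fairness in [Mas07], and sharpness of a polyhedral dual was used for queue control in [HN11]. The lattice argument in Lemma 8 is that of [SS71]. The use of comparable rates to convert estimation error into error per served task comes from [HXLB18].

## 4 Fair Assignment with Online Learning

### 4.1 Assignment with a Common Slow-Down

Fix $V\ge1$ and $\theta\in[0,1]$. For a price vector $q$, put $\bar q=\boldsymbol\mu\cdot q/\mu$ and
$$H(q)=V\Big[\boldsymbol\mu\cdot q+\frac\mu2\bar q^{\,2}+\frac\theta2\sum_j\mu_jq_j^2\Big],\qquad\text{so that}\quad\partial_jH(q)=V\mu_j(1+\bar q+\theta q_j).$$

We use the following optimality conditions. Let $F$ be convex and differentiable, and let $c^l\in[0,1]^J$. If $q$ minimizes $\sum_lu(c^l,q)+F(q)$ over $q\ge0$, then there are probability vectors $a^l$ such that, with $m=\sum_la^l$,
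$$a^l\cdot(c^l-q)=u(c^l,q),\qquad m\le\nabla F(q),\qquad q\cdot(\nabla F(q)-m)=0. \tag{2}$$

The algorithm needs a rough estimate of $N$. Let $\hat N$ be the number of tasks served in the whole system, up to and including the first task that is a client's last. Then $\hat N$ is geometric with mean $N$. A client is *regular* if she arrives after the slot of this first departure, and *early* otherwise. Put
$$w(h)=\sqrt{\frac1h\log^+\frac{2\hat N}{Jh}} .$$

**Algorithm 1.** In every slot, do the following.

*Step 1: Form indices.* Suppose a regular client $l$ has had $h$ tasks served by server $j$, and let $\bar C_{j,s}$ be the mean of the first $s$ of these payoffs. Set
$$U^l_j=\min\Big\{1,\ \min_{1\le s\le h}\big(\bar C_{j,s}+w(s)\big)\Big\}.$$
Early clients may use any indices in $[0,1]$.

*Step 2: Compute prices.* Minimize $\sum_lu(U^l,q)+H(q)$ over $q\ge0$, and take $a^l$ as in (2).

*Step 3: Serve.* Set
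$$r_j=\frac1{V(1+\bar q+\theta q_j)},\qquad p_j^l=a_j^lr_j .$$
Draw an assignment with these marginals that serves each client at most once.

A minimizer exists in Step 2 because the objective grows quadratically on $q\ge0$. Step 3 is possible because $\sum_jp_j^l\le1$, because $\sum_lp^l_j=m_jr_j\le\mu_j$, and because the bipartite assignment polytope is integral.

**Fairness:** If $q_j>0$, then $m_j>0$ by (2), so some client weakly prefers server $j$ to every other server. Since indices lie in $[0,1]$,
$$\max_jq_j\le1+\min_jq_j\le1+\bar q. \tag{3}$$
Writing $r^*=\max_jr_j$, we get
$$r^*\le(1+\theta)\min_jr_j,\qquad Vr^*\le1/(1+\bar q). \tag{4}$$

**Difference from the Utility-Guided Rule:** In [HXLB18], a client who uses server $j$ is served at rate $1/(V(\gamma+q_j-U_j^l))$. Here her index selects the server but does not otherwise affect her rate. Congestion slows all clients together through $\bar q$, and $\theta$ limits the remaining differences.

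**Information and Complexity:** The algorithm needs only $\boldsymbol\mu$, $V$ and $\theta$. Step 2 is a convex quadratic program.

### 4.2 Main Results

We read $1/0$ as $\infty$.

**Theorem 1.** *Let $J$ be a multiple of 4, and let $\mu_j=1$ for all $j$, $\lambda=J/2$ and $N\ge J$. There is a universal $c>0$ such that the following hold.*

*(a) There is an instance on which every policy, blind or not, satisfies for every $T$*
$$G\ge c\min\Big\{1,\sqrt{\tfrac JB},\tfrac J{LB}\Big\}\qquad\text{and}\qquad G\ge c\min\Big\{1,\big(\tfrac NT\big)^{1/3},\sqrt{\tfrac N{LT}}\Big\}.$$

*(b) There is an instance, depending on $N$, on which every blind policy satisfies $G\ge\frac1{24}\sqrt{J/N}$ for every $T$.*

**Theorem 2.** *Take any instance with $\lambda<\mu\le N$, any $\theta\in[0,1]$ and any $V\ge\max\{1,J/\lambda\}$. Under Algorithm 1, all rates in each slot are within a factor $1+\theta$ of each other, $\mathbb En(t)\le\beta\lambda V$ for all $t$, and for every $T$,*
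$$G\le27\sqrt{\frac JN}+\beta\min\Big\{\sqrt{\frac J{\lambda V}},\frac J{\theta\lambda V}\Big\}+\beta\frac{NV}T .$$
*The constant $\beta\ge1$ depends only on $\delta$.*

**Corollary 3.** *In the setting of Theorem 1, let $T\ge N$, $\theta\in[0,1]$ and $b\ge\beta J$. Consider blind policies that satisfy $L\le\theta$ and $B\le b$ on every instance with these capacities and this load. The policies may depend on $N,T,\theta,b$. Their least worst-case gap is within universal constant factors of*
$$\sqrt{\frac JN}+\min\left\{\sqrt{\frac Jb},\frac{J}{\theta b}\right\}+\min\left\{\Big(\frac NT\Big)^{1/3},\sqrt{\frac N{\theta T}}\right\}.$$

With equal rates, making the second term at most $\varepsilon$ takes a backlog of order $J/\varepsilon^2$ instead of $J/\varepsilon$. The horizon exponent also falls from $1/2$ to $1/3$. The learning term does not depend on $\theta$.

These results show how far (1) can be improved. Fix the system and take $\gamma\ge2$. The bounds of [HXLB18] pair a rate disparity of order $1/\gamma$ and a backlog of order $\gamma V$ with a control loss of order $1/V$. This combination is optimal in order when $\gamma\le V$. When $\gamma>V$, a backlog of order $V^2$ is enough. In the learning term, the logarithm can be removed. However, no bound whose constants are independent of the payoffs can decay faster than $N^{-1/2}$.

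The next result treats each instance separately.

**Theorem 4.** *Fix an instance with $\lambda<\mu$. There are $c,\beta'>0$, depending only on the instance, such that the following hold for all $N\ge\mu$ and all $T$.*

*(a) If $d\ge2$, every policy satisfies $G\ge c\min\{1,B^{-1/2},(LB)^{-1}\}$.*

*(b) If $d\le1$, then for every $\theta\in[0,1]$, including $\theta=0$, and every $V\ge\max\{1,J/\lambda\}$, Algorithm 1 satisfies*
$$G\le27\sqrt{J/N}+\beta'/V+\beta'NV/T .$$

*(c) If $d=1$, every policy satisfies $G\ge c/(B+1)$.*

Informally, each dimension of $Q^*$ is a balance condition that must hold in every slot. A policy with equal rates still controls the common rate, so it can meet one condition but not two. Algorithm 1 does this without knowing $d$.

## 5 Proofs

### 5.1 Preliminaries

Sums over $l$ run over $S(t)$, and we omit $t$ when it is clear. For $\mathcal F_t$-measurable weights $\omega_l\in[0,1]$,
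$$\mathbb P(l\text{ leaves in slot }t\mid\mathcal F_t)=\frac{x_l}N,\qquad\mathbb E\Big[\Big(\sum_{l\text{ leaves}}\omega_l\Big)^2\Bigm|\mathcal F_t\Big]\le\frac3N\sum_l\omega_lx_l. \tag{5}$$
The first identity holds because each served task is a last task with probability $1/N$. For the second, let $\zeta_k=\omega_l$ if the $k$-th list entry finishes client $l$, and let $\zeta_k=0$ if it finishes nobody. Then
$$\Big(\sum_k\zeta_k\Big)^2\le\sum_k\zeta_k\Big(1+2\sum_{k'>k}\zeta_{k'}\Big),$$
and the inner sum has conditional mean at most $\mu/N\le1$.

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$. Define $f_K$ by $f_K(0)=0$ and $f_K'(z)=\psi(z/K)$. This function is convex, satisfies $0\le f_K(z)\le|z|$, and has a $1/K$-Lipschitz derivative.

A *contrast* is a nonzero vector $\epsilon\in[-1,1]^I$. It is *balanced* if $\sum_i\lambda_i\epsilon_i=0$. Write $\epsilon_l=\epsilon_{i(l)}$ and $\sigma^2=\sum_i\lambda_i\epsilon_i^2$. The *imbalance* is $D(t)=\sum_{l\in S(t)}\epsilon_l$, and $D^+(t)$ is its value after the departures in slot $t$. The *effort* spent on $\epsilon$ is
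$$\mathcal E(\epsilon)=\frac1T\Big[\sum_{t\le T}\mathbb E\Big|\sum_l\epsilon_lx_l(t)-\sum_i\lambda_i\epsilon_i\Big|+N\,\mathbb E|D^+(T)|\Big].$$

### 5.2 A Small Imbalance Requires Effort

**Lemma 5.** *For every policy, every contrast and every $K\ge0$,*
$$\frac1T\sum_{t\le T}\mathbb P(|D(t)|\le K)\le\frac{2(K+3)\,\mathcal E(\epsilon)}{\delta\sigma^2}.$$

*Proof.* Let $f=f_{K+3}$ and $\bar\epsilon=\sum_i\lambda_i\epsilon_i/N$. Split slot $t$ into two steps,
$$D^+(t-1)\ \to\ D(t)-\bar\epsilon\ \to\ D^+(t).$$
The first step has mean zero and size at most 2. By Cauchy–Schwarz, its variance is at least $(1-\lambda/N)\sigma^2/N\ge\delta\sigma^2/N$. By convexity, it does not decrease $f$ in conditional mean. If $|D^+(t-1)|\le K+1$, the step stays where $f$ is quadratic, so the mean increase is at least $\delta\sigma^2/(2N(K+3))$.

By (5) and convexity, the second step decreases $f$ in conditional mean by at most $\frac1N|\sum_l\epsilon_lx_l-\sum_i\lambda_i\epsilon_i|$.

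Sum over $t$ and use $f(D^+(T))\le|D^+(T)|$. The claim follows because $|D(t)|\le K$ implies $|D^+(t-1)|\le K+1$. □

### 5.3 Fair Service Keeps the Imbalance Small

Under processor sharing, the imbalance of a balanced contrast drifts toward zero. Under a general policy, we recover this drift by weighting each client according to her lag.

**Lemma 6.** *Let $\epsilon^1,\dots,\epsilon^k$ be balanced contrasts with disjoint supports, with imbalances $D_1,\dots,D_k$. For every policy and every $K>0$,*
$$\frac1T\sum_{t\le T}\sum_{\nu=1}^k\mathbb E\big[\bar x(t)\,(|D_\nu(t)|-K)^+\big]\le\lambda\Big(11L+\frac{17}K\Big).$$

*Proof.* Put $\alpha_l=x_l/N$ and $\bar\alpha=\bar x/N$. Let $y_l$ and $y_l'=y_l+\alpha_l-\bar\alpha$ be the values of $e_l/N$ before and after the current slot, with $y_l=0$ for a newcomer. Let
$$\chi_l(t)=\min\Big\{1,\ \max_{s\le t}|e_l(s)|/N\Big\},$$
which is $\mathcal F_t$-measurable.

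Give client $l$ the weight $1+\psi(e_l/N)$ while she is present, and weight 0 afterwards. By (5), the mean change of her weight in the slot is
$$(1-\alpha_l)(1+\psi(y_l'))-(1+\psi(y_l))=-\bar\alpha+\big[\psi(y_l')-\psi(y_l)-(y_l'-y_l)\big]-\alpha_l\psi(y_l').$$
The bracket vanishes unless $\chi_l=1$, and its absolute value is at most $\alpha_l+\bar\alpha$. So the mean change differs from $-\bar\alpha$ by at most $(2\alpha_l+\bar\alpha)\chi_l$.

Fix one contrast, and let $Z=\sum_l\epsilon_l(1+\psi(y_l))$ and $f=f_K$. The arrival changes $Z$ by an amount of mean zero. It therefore raises $f(Z)$ in mean by at most $\sigma^2/(2KN)$.

Now consider the change $\Delta Z$ caused by service. It has two parts:

- A shift of size at most $\sum_l|\epsilon_l|(\alpha_l+\bar\alpha)$, a sum which is itself at most 2.
- A departure term of size at most $2\sum_{l\text{ leaves}}|\epsilon_l|$.

By (5),
$$\mathbb E[(\Delta Z)^2\mid\mathcal F_t]\le4\sum_l|\epsilon_l|(\alpha_l+\bar\alpha)+24\sum_l|\epsilon_l|\alpha_l. \tag{6}$$
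We have $zf'(z)\ge(|z|-K)^+$ and $|Z-D|\le\sum_l|\epsilon_l|\chi_l$. Hence
$$Df'(Z)\ge(|D|-K)^+-2\sum_l|\epsilon_l|\chi_l ,$$
and therefore
$$f'(Z)\,\mathbb E[\Delta Z\mid\mathcal F_t]\le-\bar\alpha(|D|-K)^++\sum_l|\epsilon_l|(2\alpha_l+3\bar\alpha)\chi_l .$$

Sum over the contrasts and the slots. Since the supports are disjoint, the right sides of (6) add up to at most $32X/N$ in each slot, and the values $\sigma^2$ add up to at most $\lambda$. As $f$ starts at zero and is nonnegative,
$$\sum_{t,\nu}\mathbb E\big[\bar\alpha(|D_\nu|-K)^+\big]\le\mathbb E\sum_{t,l}(2\alpha_l+3\bar\alpha)\chi_l+\frac{17\lambda T}{KN}. \tag{7}$$

Let $y_l^*=\max_t|e_l(t)|/N$, so that $\mathbb E\sum_ly_l^*=\lambda TL/N$. By (5), $\mathbb E\sum_{t,l}\alpha_l\chi_l$ is the expected sum of the values of $\chi_l$ at the departures. It is thus at most $\mathbb E\sum_ly_l^*$.

Next, $\chi_l(t)=\int_0^1\mathbf 1\{\chi_l(t)>v\}\,dv$. Since $\chi_l$ is nondecreasing, each indicator selects a final segment of the client's stay. On any segment, $\sum_t(\bar\alpha-\alpha_l)\le2y_l^*$. Hence $\mathbb E\sum_{t,l}\bar\alpha\chi_l\le3\,\mathbb E\sum_ly_l^*$.

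The first term on the right of (7) is therefore at most $11\lambda TL/N$. Multiplying by $N/T$ gives the claim. □

### 5.4 Proofs of the Lower Bounds

**Proposition 7.** *Suppose $R^*>0$. Let $\epsilon^1,\dots,\epsilon^k$ be balanced contrasts with disjoint supports and the same $\sigma^2$, and suppose that $\sum_\nu\mathcal E(\epsilon^\nu)\le2\lambda G$. Then*
$$G\ge c\qquad\text{or}\qquad G(G+L)B\ge ck,$$
*where $c>0$ depends only on $\delta$, $\rho=R^*/(4\mu)$ and $\omega=k\sigma^2/\lambda$.*

*Proof.* Choose $t\le T$ and $\nu\le k$ uniformly at random. For $K\ge1$, Lemma 5 gives
$$\mathbb P(|D_\nu(t)|\le2K)\le\frac{20KG}{\delta\omega}.$$
Since $|D_\nu(t)|\le T$, this forces $G>0$. Take $K=\rho\delta\omega/(80G)$. If $K<1$ or $\lambda G>R^*/2$, the first alternative holds.

Otherwise $\mathbb EX(t)\ge\mathbb ER(t)\ge R^*/2=2\rho\mu$. Since $X\le\mu$, it follows that $\mathbb P(X\ge\rho\mu)\ge\rho$. Each of the events $\{|D_\nu|\le2K\}$ and $\{n>4B/\rho\}$ has probability at most $\rho/4$. So with probability at least $\rho/2$, both $\bar x\ge\rho^2\lambda/(4B)$ and $|D_\nu|-K\ge K$ hold. Lemma 6 now gives
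$$\frac{k\rho^3K}{8B}\le11L+\frac{17}K .$$
Substituting the value of $K$ gives the second alternative. □

*Proof of Theorem 1(a).* Let $J=4k$. Take $2k$ classes with $\lambda_i=1$ and $C_{ij}=\mathbf 1\{i=j\}$, so that $R^*=\lambda$. Let $\epsilon^\nu$ be $+1$ on class $2\nu-1$, be $-1$ on class $2\nu$, and vanish elsewhere. Then $\delta=1/2$, $\rho=1/8$ and $\omega=1$.

Let $X_{ii}\le1$ be the rate at which class $i$ is served by server $i$, and let $O_i$ be its rate at all other servers. Let $n_i^+(t)$ be its population at the end of slot $t$. By (5), for every $t\le T$,
$$\sum_{s\le t}\mathbb E[1-X_{ii}(s)]=\sum_{s\le t}\mathbb EO_i(s)+N\,\mathbb En_i^+(t). \tag{8}$$
For $t=T$, the left sides add up over $i$ to $\lambda TG$. Also $|X_{ii}+O_i-1|\le(1-X_{ii})+O_i$. Together these give $\sum_\nu\mathcal E(\epsilon^\nu)\le2\lambda G$. Proposition 7 now yields the first bound.

By (8), $N\sum_i\mathbb En_i^+(t)\le\lambda TG$ for all $t\le T$. Hence $B\le2k(TG+1)/N$, and the second alternative of Proposition 7 becomes
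$$G(G+L)(TG+1)\ge cN/2 .$$
If $TG\le1$, then $G\le1$, $L\le2$ and $N\ge4$ give $G\ge c/3$. Otherwise $G^2(G+L)\ge cN/(4T)$, which yields the second bound. □

Theorem 1(b) is proved in Appendix A.3. For a general instance, we obtain contrasts from pairs of optimal prices.

**Lemma 8.** *Let $q\ne q'$ lie in $Q^*$, and put $\epsilon_i=u(C_i,q)-u(C_i,q')$. Then $R^*>0$, $\epsilon$ is a contrast, $\sum_i\lambda_i\epsilon_i=\boldsymbol\mu\cdot(q'-q)$, and $\mathcal E(\epsilon)\le2\lambda G$ under every policy. If $d=1$, then $\boldsymbol\mu\cdot q\ne\boldsymbol\mu\cdot q'$.*

*Proof.* Every point of $Q^*$ has a zero coordinate. Otherwise, lowering all prices by the same small amount would lower $g$, because $\lambda<\mu$. Thus $u(C_i,\cdot)\in[0,1]$ on $Q^*$, and $\epsilon\in[-1,1]^I$. One of $q,q'$ is nonzero, so $R^*>0$. The formula for $\sum_i\lambda_i\epsilon_i$ follows from $g(q)=g(q')$.

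We have
$$u(c,q\wedge q')=\max\{u(c,q),u(c,q')\},\qquad u(c,q\vee q')\le\min\{u(c,q),u(c,q')\}.$$
Hence $g(q\wedge q')+g(q\vee q')\le2R^*$, and so $q\wedge q'\in Q^*$. Moreover, $\boldsymbol\mu\cdot(q\wedge q')$ is strictly smaller than at least one of $\boldsymbol\mu\cdot q$ and $\boldsymbol\mu\cdot q'$. If $\epsilon=0$, this gives $g(q\wedge q')<R^*$, which is impossible. If $d=1$, then $q\wedge q'$ lies on the line through $q$ and $q'$, so the map $z\mapsto\boldsymbol\mu\cdot z$ is not constant on that line.

To bound the effort, put
$$\ell_q(t)=\boldsymbol\mu\cdot q+\sum_lx_l\,u(C_{i(l)},q)-R(t).$$
The capacity constraints give $\ell_q(t)\ge0$. By (5),
$$\sum_{t\le T}\mathbb E\ell_q(t)+N\,\mathbb E\sum_{l\text{ remaining after }T}u(C_{i(l)},q)=\lambda TG,$$
and the same holds for $q'$. Finally, $\sum_l\epsilon_lx_l-\sum_i\lambda_i\epsilon_i=\ell_q-\ell_{q'}$. The triangle inequality gives $\mathcal E(\epsilon)\le2\lambda G$. □

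*Proof of Theorem 4(a) and (c).* If $d\ge2$, choose $q\ne q'$ in $Q^*$ with $\boldsymbol\mu\cdot q=\boldsymbol\mu\cdot q'$. The contrast of Lemma 8 is balanced, and Proposition 7 with $k=1$ gives (a).

If $d=1$, take any $q\ne q'$ in $Q^*$ and apply Lemma 5 with $K=2B$. Since $|D|\le n$, Markov's inequality shows that the left side is at least $1/2$. This gives (c). □

### 5.5 Handling Payoff Uncertainty

From now on the policy is Algorithm 1, with $V\ge\max\{1,J/\lambda\}$. The next lemma is proved in Appendix A.1.

**Lemma 9.** *For all $t$, $\mathbb En(t)\le\beta_0\lambda V$, where $\beta_0=6+\frac6\delta\log\frac6\delta$. The expected number of early clients is at most $6\lambda V$.*

When a client arrives, draw for each server an infinite sequence of her payoffs, to be revealed in order. Enlarge $\mathcal F_t$ to include these sequences for all clients who have arrived. The rounding and the departures use independent randomness, so $p$ is unchanged and (5) still holds.

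For a regular client, the sequence at server $j$ determines her index $U_j^l(h)$ after $h$ samples, for every $h$. Define her *effective payoff* by
$$\tilde c^l_j=\min\Big\{C_{i(l)j},\ \inf_hU_j^l(h)\Big\}.$$
For an early client, put $\tilde c^l=0$. The vector $\tilde c^l\in[0,1]^J$ is fixed on arrival, and $\tilde c^l\le U^l$ holds at all times. The next lemma is proved in Appendix A.2.

**Lemma 10.** *Condition on the past at the arrival of a regular client, and on her class $i$. Then $\mathbb E[C_{ij}-\tilde c_j^l]\le2\sqrt{2J/\hat N}$ for each $j$. Moreover, the sum of $U_j^l-\tilde c_j^l$ over her served tasks, each evaluated at the server and slot of service, has mean at most $5\sqrt{JN}+4\sqrt{J\hat N}$.*

We now introduce the auxiliary market. Let $P\ge0$ be a convex quadratic function such that $F=H+P$ satisfies
$$\nabla^2F\succeq\kappa V\operatorname{diag}(\boldsymbol\mu)\quad\text{for some }\kappa>0. \tag{9}$$
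The function $P$ is used only in the analysis. Define
$$W(t)=\min_{\phi\ge0}\Big\{\sum_{l\in S(t)}u(\tilde c^l,\phi)+F(\phi)\Big\}.$$
Let $\phi$ be the minimizer. Let $b^l$ and $m'=\sum_lb^l$ be the corresponding vectors in (2). The symbols $q$, $a^l$ and $m$ still refer to the algorithm.

**Lemma 11.** *In every slot,*
$$\boldsymbol\mu\cdot\phi+\sum_lx_l\,u(\tilde c^l,\phi)-R(t)\le r^*(q-\phi)\cdot\nabla P(\phi)+2\sum_{l,j}p_j^l(U_j^l-\tilde c_j^l).$$

*Proof.* Put $s=\nabla H(q)$, so that $\mu_j=r_js_j$. Since $R(t)\ge\sum_{l,j}p_j^l\tilde c_j^l$, the left side is at most
$$\sum_jr_j\Big[\phi_j(s_j-m_j)+\sum_la_j^l\big(u(\tilde c^l,\phi)+\phi_j-\tilde c_j^l\big)\Big].$$
Every bracket is nonnegative. So this expression is at most $r^*\Gamma$, where $\Gamma$ is the sum of the brackets. By (2) for the auxiliary market,
$$\Gamma=\phi\cdot s-\phi\cdot m'+\sum_l(b^l-a^l)\cdot\tilde c^l .$$
Let $E=\sum_la^l\cdot(U^l-\tilde c^l)$. Since $\tilde c^l\le U^l$ and $b^l\cdot(U^l-q)\le a^l\cdot(U^l-q)$, the last sum in $\Gamma$ is at most $q\cdot(m'-m)+E$. By (2),
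$$q\cdot m=q\cdot s,\qquad \phi\cdot m'=\phi\cdot\nabla F(\phi),\qquad q\cdot m'\le q\cdot\nabla F(\phi).$$
Therefore
$$\Gamma\le(q-\phi)\cdot\big(\nabla F(\phi)-\nabla H(q)\big)+E\le(q-\phi)\cdot\nabla P(\phi)+E,$$
where the last step uses the convexity of $H$. Finally, $r^*a_j^l\le2p_j^l$ by (4). □

### 5.6 Handling Client Dynamics

For each class $i$, let $z_i(t)$ be an $\mathcal F_t$-measurable probability vector on the servers. Define
$$\xi=\boldsymbol\mu\cdot\phi+\sum_i\lambda_iz_i\cdot(C_i-\phi)-R^*,\qquad\Phi=r^*(q-\phi)\cdot\nabla P(\phi),$$
$$\Psi=\frac1{2\kappa V}\sum_j\frac1{\mu_j}\Big(\sum_i\lambda_iz_{ij}+3\sum_lx_lb_j^l\Big).$$

**Proposition 12.** *For every such choice of $P$ and $z$,*
$$G\le27\sqrt{\frac JN}+\frac1{\lambda T}\sum_{t\le T}\mathbb E[\Phi+\Psi-\xi]+\frac N{T}\Big((\beta_0+18)V+\frac{P(0)}\lambda\Big).$$

*Proof.* If a class-$i$ client $l$ arrives in slot $t+1$, assign her $b^l=z_i(t)$. Put $v=\sum_{l\in S(t+1)}b^l-m'$. For every $y\ge0$, (9) gives
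$$\begin{aligned}\sum_{l\in S(t+1)}u(\tilde c^l,y)+F(y)\ \ge\ &\sum_{l\in S(t+1)}b^l\cdot(\tilde c^l-\phi)+F(\phi)\\&+(y-\phi)\cdot\big(\nabla F(\phi)-m'-v\big)+\frac{\kappa V}2\sum_j\mu_j(y_j-\phi_j)^2 .\end{aligned}$$
By (2), $(y-\phi)\cdot(\nabla F(\phi)-m')\ge0$. Dropping this term and minimizing over $y$ gives
$$W(t+1)-W(t)\ge\sum_{l\text{ new}}b^l\cdot(\tilde c^l-\phi)-\sum_{l\text{ leaves}}u(\tilde c^l,\phi)-\frac1{2\kappa V}\sum_j\frac{v_j^2}{\mu_j}.$$
Each $v_j$ is a difference of two nonnegative terms, one for the arrival and one for the departures. So by (5), the final term has conditional mean at most $\Psi/N$ in absolute value.

Let $\Delta(t)=\sum_{l\text{ new}}b^l\cdot(C_{i(l)}-\tilde c^l)$. Take expectations, multiply by $N$, and apply Lemma 11. This gives
$$R^*-\mathbb ER(t)\le\mathbb E\Big[\Phi+\Psi-\xi+N\big(W(t+1)-W(t)\big)+N\Delta(t)+2\sum_{l,j}p_j^l(U_j^l-\tilde c_j^l)\Big].$$
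We sum over $t\le T$ and bound the last three terms.

*The boundary term.* Taking $\phi=0$ gives $W(T+1)\le n(T+1)+P(0)$. Also $W(1)\ge0$, because at most one client is present and $H(\phi)\ge\min_j\phi_j$. By Lemma 9, this term contributes at most $N(\beta_0\lambda V+P(0))$.

*Early clients.* Each contributes at most $N+2N$ in mean to the last two terms. By Lemma 9, their total is at most $18N\lambda V$.

*Regular clients.* We have $\mathbb E\hat N^{1/2}\le N^{1/2}$ and
$$\mathbb E\hat N^{-1/2}\le\frac1N\sum_{h\le N}h^{-1/2}+N^{-1/2}\le3N^{-1/2}.$$
A newcomer's payoff sequences are independent of $z_i(t)$, given her class. By Lemma 10, regular clients contribute at most $6\sqrt2\,\lambda T\sqrt{J/N}$ to the terms $N\Delta(t)$. They contribute at most $2(\lambda T/N)\cdot9\sqrt{JN}$ to the last term. These add up to at most $27\lambda T\sqrt{J/N}$.

Dividing by $\lambda T$ completes the proof. □

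### 5.7 Proofs of the Upper Bounds

*Proof of Theorem 2.* The rate ratio follows from (4), and the backlog bound is Lemma 9.

Take $P(\phi)=\frac{\eta V}2\sum_j\mu_j\phi_j^2$, where $\eta\in[0,1]$ and $\kappa=\theta+\eta>0$. Let $z_i$ be row $i$ of an optimal solution of the benchmark program. Then $\sum_i\lambda_iz_{ij}\le\mu_j$ and $\xi\ge0$.

We first bound $\Phi$. If $q_j>0$, then (2) and (3) give $m_j\ge V\mu_j(1+\bar q)\ge V\mu_jq_j$. Hence $\boldsymbol\mu\cdot q\le n/V$. Using $\phi_j(q_j-\phi_j)\le q_j^2/4$ with (3) and (4),
$$\Phi\le\frac{\eta Vr^*}4\sum_j\mu_jq_j^2\le\frac\eta4\,\boldsymbol\mu\cdot q\le\frac{\eta n}{4V}.$$

We next bound $\Psi$. Since $\nabla F>0$ on the nonnegative orthant, (3) also holds for $\phi$. If some $\phi_j=0$, then $\bar\phi\le1$. Otherwise, (2) for the two markets gives
$$V\mu\big(1+(1+\kappa)\bar\phi\big)=n\le V\mu\big(1+(1+\theta)\bar q\big),$$
so $\bar\phi\le\bar q$. In both cases $1+\bar\phi\le2(1+\bar q)$. Since $\kappa\le2$,
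$$\sum_lx_lb_j^l\le r^*m_j'\le r^*V\mu_j(1+\bar\phi+\kappa\phi_j)\le\frac{3\mu_j(1+\bar\phi)}{1+\bar q}\le6\mu_j .$$
Thus $\Psi\le10J/(\kappa V)$. Proposition 12 now gives
$$G\le27\sqrt{\frac JN}+\frac{\beta_0\eta}4+\frac{10J}{(\theta+\eta)\lambda V}+(\beta_0+18)\frac{NV}T .$$
Choose $\eta=\sqrt{J/(\lambda V)}$, or choose $\eta=0$ when $\theta>0$. The theorem follows with $\beta=\beta_0+18$. □

*Proof of Corollary 3.* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with
$$V=2\min\Big\{\frac b{\beta J},\ \Big(\frac TN\Big)^{2/3},\ \sqrt{\frac T{\theta N}}\Big\}\ge2 .$$
Then $B\le b$ and $L\le\theta$, and $NV/T$ is at most twice the third term of the corollary. The quantity $\min\{V^{-1/2},1/(\theta V)\}$ is at most a constant times the second term if the first entry attains the minimum in $V$. Otherwise it is at most the third term. □

*Proof of Theorem 4(b).* Hoffman's theorem [Hof52] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $g$ is a maximum of finitely many affine functions, there is $\zeta>0$ such that
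$$g(\phi)-R^*\ge\zeta\operatorname{dist}(\phi,Q^*)\qquad\text{for all }\phi\ge0 .$$

Fix $q^*\in Q^*$. Let $\Pi$ be the orthogonal projection whose kernel is the span of $Q^*-q^*$. Take
$$P(\phi)=\frac{\eta V}2\|\Pi(\phi-q^*)\|^2,\qquad\eta=\frac\zeta{\sqrt J+\|q^*\|}.$$
Then $\nabla^2F\succeq V(\boldsymbol\mu\boldsymbol\mu^\top/\mu+\eta\Pi)$. Since $d\le1$, Lemma 8 shows that no nonzero vector in the kernel of $\Pi$ is orthogonal to $\boldsymbol\mu$. So (9) holds with a constant $\kappa$ that depends only on the instance, even when $\theta=0$.

Let $z_i$ put all its mass on a maximizer of $C_{ij}-\phi_j$. Then $\xi=g(\phi)-R^*$. By (3) and (4), $Vr^*\|q-q^*\|\le\sqrt J+\|q^*\|$. Therefore
$$\Phi\le\eta Vr^*\,(q-q^*)\cdot\Pi(\phi-q^*)\le\zeta\,\|\Pi(\phi-q^*)\|\le\zeta\operatorname{dist}(\phi,Q^*)\le\xi .$$
Also $\Psi\le(\lambda+3\mu)/(2\kappa V)$ and $P(0)\le\eta V\|q^*\|^2/2$. Proposition 12 gives the result. □

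## 6 Conclusion

For unit-rate servers at half load, we have determined the worst-case tradeoff among payoff, backlog, horizon and fairness up to universal constants. Learning adds a term of order $\sqrt{J/N}$ at every level of fairness. For a fixed instance, the dimension of the set of optimal shadow prices decides whether equal rates force the square-root law.

Several questions remain. When $d=0$, we prove only an $O(1/V)$ control term and do not claim that it is tight. Our learning term is optimal in the worst case, but we do not address faster rates for a fixed instance. Finally, the proofs use geometric task counts that are hidden from the operator. We do not know whether the same tradeoff holds when a policy can see how many tasks remain.

## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[ACBFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

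[BG02] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48(5), 2002.

[HN11] L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control*, 56(4), 2011.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[HXLB18] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrate learning and control in queueing systems with uncertain payoffs. Technical report, Purdue University, 2018.

[HXLB22] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research*, 70(2), 2022.

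[JKK21] R. Johari, V. Kamble, and Y. Kanoria. Matching while learning. *Operations Research*, 69(2), 2021.

[KV21] J. Kim and M. Vojnović. Learning to schedule in parallel-server queues with stochastic bilinear rewards. arXiv:2112.06362.

[Mas07] L. Massoulié. Structural properties of proportional fairness: stability and insensitivity. *Annals of Applied Probability*, 17(3), 2007.

[Nee10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[OSHB25] C. Onyeze, S. R. Sinclair, C. Hssaine, and S. Banerjee. Sequential fair allocation with replenishments: A little envy goes an exponentially long way. arXiv:2508.21753.

[PG93] A. K. Parekh and R. G. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Transactions on Networking*, 1(3), 1993.

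[QV26] T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.

[RLA04] D. Raz, H. Levy, and B. Avi-Itzhak. A resource-allocation queueing fairness measure. In *ACM SIGMETRICS*, 2004.

[SJBY21] S. R. Sinclair, G. Jain, S. Banerjee, and C. L. Yu. Sequential fair allocation: Achieving the optimal envy-efficiency tradeoff curve. arXiv:2105.05308.

[SS71] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1, 1971.

## A Appendix

### A.1 Proof of Lemma 9

If all prices are positive, then $X=\mu$ by (2). Otherwise all prices are at most 1 by (3), and $r_j\ge1/(3V)$ for all $j$. Hence
$$X\ge\min\{\mu,\ n/(3V)\}.$$
In particular, $X\ge(1+\delta)\lambda$ whenever $n\ge n_0=6\lambda V$.

Let $s=\delta/6$. If $Y\le\mu\le N$ clients are served in a slot, the departures multiply $e^{sn}$ in mean by
$$\Big(1-\frac{1-e^{-s}}N\Big)^Y\le1-\frac{s(1-s)Y}N .$$
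The next arrival multiplies it in mean by at most $1+s(1+s)\lambda/N$. The combined factor is at most $1-s\lambda\delta/(2N)$ when $n\ge n_0$, and it is always at most $1+2s\lambda/N$. Thus
$$\mathbb Ee^{sn(t+1)}\le\Big(1-\frac{s\lambda\delta}{2N}\Big)\mathbb Ee^{sn(t)}+\frac{3s\lambda}Ne^{sn_0}.$$
By induction, $\mathbb Ee^{sn(t)}\le6e^{sn_0}/\delta$. Jensen's inequality and $\lambda V\ge1$ give the first claim.

Until the first departure, $n(t)$ is the number of arrivals so far. Once it reaches $3\lambda V$, we have $X\ge\lambda$. Each slot then contains a departure with probability at least $\lambda/(2N)$, because $1-(1-1/N)^Y\ge Y/(2N)$ for $Y\le N$. So at most two further clients arrive in mean before the first departure. The expected number of early clients is at most $3\lambda V+3\le6\lambda V$. □

### A.2 Proof of Lemma 10

Fix a server $j$, and let $\Sigma_h=h(C_{ij}-\bar C_{j,h})$. By Hoeffding's lemma [Hoe63], $\exp(a\Sigma_h-a^2h/8)$ is a supermartingale for every real $a$. The maximal inequality for nonnegative supermartingales gives
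$$\mathbb P\Big(\max_{h\le k}\Sigma_h\ge y\Big)\le e^{-2y^2/k},\qquad\mathbb P(\Xi_{j,k}>x)\le2e^{-2kx^2}, \tag{10}$$
where $\Xi_{j,k}=\sup_{h\ge k}|\bar C_{j,h}-C_{ij}|$.

Put $M=\hat N/J$. If $C_{ij}-\tilde c^l_j>x$, then for some $k\in\{1,2,4,\dots\}$ and some $h\in[k,2k)$,
$$\Sigma_h>hx+hw(h)\ge kx+\sqrt{k\log^+(M/k)} .$$
By (10), this event has probability at most
$$\sum_k\frac kMe^{-kx^2}\le\frac2M\sum_k\int_{k/2}^ke^{-vx^2}\,dv\le\frac2{Mx^2}.$$
Integrating $\min\{1,2/(Mx^2)\}$ over $x>0$ gives $2\sqrt{2/M}$, which is the first claim.

For $h\ge1$, the definitions give
$$\tilde c_j^l\ge\min\{U^l_j(h),\ C_{ij}-\Xi_{j,h}\},\qquad U_j^l(h)\le C_{ij}+\Xi_{j,h}+w(h).$$
Hence $U_j^l(h)-\tilde c_j^l\le2\Xi_{j,h}+w(h)$. The first task at each server contributes at most 1. If the client has $A$ tasks, then for any $x>0$ the sum in the lemma is at most
$$J+2Ax+2\sum_j\sum_{h\ge1}(\Xi_{j,h}-x)^++J\sum_{h\ge1}w(h).$$
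By (10), $\sum_h\mathbb E(\Xi_{j,h}-x)^+\le\int_x^\infty v^{-2}\,dv=1/x$. Also
$$\sum_{h\ge1}w(h)\le\int_0^{2M}\sqrt{\frac{\log(2M/v)}v}\,dv=2\sqrt{\pi M}\le4\sqrt M .$$
Take $x=\sqrt{J/N}$, and use $\mathbb EA=N$ and $J\le N$. This gives the second claim. □

### A.3 Proof of Theorem 1(b)

Take $J$ classes with $\lambda_i=1/2$ and $C_{ij}=\frac12+\varepsilon\mathbf 1\{i=j\}$, where $\varepsilon=\frac1{12}\sqrt{J/N}$. Then $R^*=\lambda(\frac12+\varepsilon)$.

Fix one client. Condition on her number of tasks $A$, on all arrival times, on the policy's randomness, and on the classes, task counts and payoff sequences of all other clients. Her class is still uniform. Under a blind policy, the server that receives her next task is a function of her earlier payoffs.

Let $A_i$ be the number of her tasks served by server $i$ by time $T$. Let $\mathbb E_i$ denote expectation when her class is $i$, and let $\mathbb E_0$ denote expectation when all her payoffs have mean $1/2$. The relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+\varepsilon)$ is at most $4\varepsilon^2$. The chain rule and Pinsker's inequality give
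$$\mathbb E_iA_i\le\mathbb E_0A_i+A\varepsilon\sqrt{2\,\mathbb E_0A_i}.$$
Averaging over $i$ and using $\sum_iA_i\le A$,
$$\frac1J\sum_i\mathbb E_iA_i\le\frac AJ+\varepsilon A^{3/2}\sqrt{\frac2J}.$$
Now $\mathbb EA^{3/2}\le(2N^2)^{3/4}\le2N^{3/2}$ and $J\ge4$. So the expected number of her tasks served by her best server is at most $N/4+2\sqrt2N/12\le N/2$.

The total expected payoff is therefore at most $\lambda T(\frac12+\frac\varepsilon2)$. Hence $G\ge\varepsilon/2=\frac1{24}\sqrt{J/N}$. □
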